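# Robustness Transfer From Contamination To Divergence Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust policy gradient method of Wang & Zou (2022) trains against $R$-contamination. We determine what this training guarantees when the actual model mismatch is of another kind. For every stationary policy, the worst-case cost under an $f$-divergence perturbation of size $\delta$ is at most $1+\kappa_f\delta/R$ times the contamination-robust cost. This holds for every state space and discount factor, even if nature spends its budget adaptively over time. We find the optimal constant: $\kappa_f=1$ for total variation, KL and $\chi^2$, $\kappa_f=e$ for squared Hellinger distance, and $\kappa_f=e^{\gamma_0}$ for likelihood sets, where $\gamma_0$ is Euler's constant. Consequently, at matching small radii, one contamination-optimal policy is simultaneously within factors $2$, $1+e$ and $1+e^{\gamma_0}$ of optimal for total variation, Hellinger and likelihood uncertainty. Against an adaptive nature these factors are exact, even if $R$ is tuned to the instance.

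## 1. Introduction

Robust reinforcement learning requires the user to choose an uncertainty set, although the form of the mismatch is rarely known. The $R$-contamination set, in which each transition is replaced by an arbitrary one with probability $R$, is especially convenient. For this set, Wang & Zou (2022) obtained an explicit robust policy gradient, global convergence and a model-free actor-critic method. They remarked, without a formal statement, that inequalities such as Pinsker's relate the set to total variation (TV), KL and Hellinger balls.

This raises a question: *what does a guarantee under contamination certify under these other kinds of mismatch?*

Set inclusion gives no answer. A TV, KL or Hellinger adversary can delete a rare transition, which contamination with $R<1$ never does. Moreover, contamination has the same optimal policies as a smaller discount factor, and this has been read as evidence that the model has limited use (Wang, Ho & Petrik, 2023).

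We show that the robust costs are comparable even though the sets are not. Our contributions are as follows.

- **Transfer.** The contamination-robust cost bounds the $f$-divergence-robust cost up to the factor $1+\kappa_f\delta/R$ (Theorem 3.1). The factor is linear in $\delta$, whereas Pinsker's inequality leads to $\sqrt\delta$. Nature only needs to respect the radius on average.
- **Optimal constants.** We give $\kappa_f$ in closed form and prove that it cannot be lowered, for a family containing TV and every Cressie–Read divergence (Theorem 3.2).
- **Near-optimality.** If the divergence allows transitions outside the nominal support, the comparison is two-sided. Minimizing the contamination objective over any class of stationary policies then gives a constant-factor approximation for the divergence objective (Theorem 4.1).
- **The exact limit of discounting.** We construct one MDP on which every contamination level, and every choice of planning discount, loses this full factor (Theorem 4.3).

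### 1.1 Related Works

**Robust MDPs with divergence sets.** These models go back to Iyengar (2005) and Nilim & El Ghaoui (2005). Fast Bellman updates are known (Ho et al., 2022), as are strongly polynomial algorithms for $\ell_1$ sets at a fixed discount (Asadi et al., 2026; Zhong & Ye, 2026). These works solve the problem for a given set. We study a policy that is trained for one set and tested on another, for which we know of no earlier multiplicative guarantee.

**Discounting and perturbation bounds.** Shorter horizons can reduce approximation and estimation errors (Petrik & Scherrer, 2008; Jiang et al., 2015). Simulation lemmas compare perturbed and nominal values additively, with constants that grow with the horizon (Kearns & Singh, 2002; Neufeld & Sester, 2023). Hellinger subadditivity and multiplicative forms of Pinsker's inequality (Jayram, 2009; Foster et al., 2021) already give errors linear in a squared distance, at the price of a constant multiple of the nominal value. Our reference point is the contamination value, and our factor is optimal and tends to one as $\delta/R\to0$.

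**Comparing adversaries.** Budgets shared over time appear in Hansen & Sargent (2001) and Mannor et al. (2012), and strategically timed attacks in Lin et al. (2017). Closest in spirit, Vallinayagam et al. (2026) show that Huber and TV contamination are comparable for binary hypothesis testing.

**Technique.** Our proof uses an extremal concave function, in the manner of Burkholder's method (Osękowski, 2012). For KL this function is the logarithm, and the argument is a relative of Khas'minskii's lemma combined with the Donsker–Varadhan inequality. The main work is to find the function, and matching examples, for Hellinger-type divergences.

## 2. Preliminaries

**Markov Decision Process.** The sets $\mathcal S$ and $\mathcal A$ are finite. The nominal transitions are $p_s^a\in\Delta(\mathcal S)$, the costs satisfy $c(s,a)\ge0$, the discount is $\gamma\in(0,1)$, and the initial distribution is $\rho$. Our results are invariant under scaling $c$, so requiring $c\le1$ changes nothing. Policies are stationary and may be randomized. A policy $\pi$ has cost vector $c_\pi$ and nominal kernel $P_\pi$. The point mass at $s$ is $\mathbf 1_s$.

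After observing the history up to $(S_t,A_t)$, nature chooses $q_t\in\Delta(\mathcal S)$, possibly at random, and $S_{t+1}\sim q_t$. Each robust objective below is the supremum of $\mathbb E\sum_t\gamma^tc(S_t,A_t)$ over a class of such natures.

**$R$-Contamination Uncertainty Set.** The objective $J_R(\pi)$ requires $q_t\in(1-R)p_{S_t}^{A_t}+R\Delta(\mathcal S)$. By robust dynamic programming (Iyengar, 2005), $J_R(\pi)=\rho^\top V_R^\pi$, where $V_R^\pi$ is the fixed point of the monotone contraction
$$\mathbf T_\pi V=c_\pi+\gamma(1-R)P_\pi V+\gamma R\max V .$$
Put $\beta=\gamma(1-R)$ and $r=\gamma R/(1-\gamma)$. Substitution shows that
$$V_R^\pi=U+r\max U,\qquad U=(I-\beta P_\pi)^{-1}c_\pi. \tag{1}$$
A policy is *$R$-optimal* if it minimizes $V_R^\pi(s)$ at every $s$. By (1), these are exactly the policies that are optimal at every state of the nominal MDP with discount $\beta$ (Wang, Ho & Petrik, 2023, Proposition F.1).

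**Divergence Uncertainty Sets.** Let $f\ge0$ be convex with $f(1)=0$, and let $b=\lim_{x\to\infty}f(x)/x$. With $f(0)=f(0+)$ and $\infty\cdot0=0$, define
$$D_f(q\|p)=\sum_{p(s)>0}p(s)f\Big(\frac{q(s)}{p(s)}\Big)+b\sum_{p(s)=0}q(s).$$
Write $D_t=D_f(q_t\|p_{S_t}^{A_t})$. We consider two objectives.

- The *rectangular* objective $J^{\rm rec}_{f,\delta}$ requires $D_t\le\delta$ at every step.
- The *average-budget* objective $J^{\rm avg}_{f,\delta}$ requires only $(1-\gamma)\mathbb E\sum_t\gamma^tD_t\le\delta$.

Clearly $J^{\rm rec}_{f,\delta}\le J^{\rm avg}_{f,\delta}$. For TV, the second objective covers an attacker who sees each sampled transition and overwrites an expected discounted fraction $\delta$ of them, at times of its choice.

**Assumption 2.1.** One of the following holds.

- **(T)** $f(x)=(x-1)_+$, so that $D_f$ is TV.
- **(A)** $f\in C^2(0,\infty)$, $f''>0$, and $xf''(x)$ is nondecreasing. In this case $b=\infty$.
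- **(B)** $f\in C^2(0,\infty)$, $f''>0$, $xf''(x)$ is nonincreasing, and $b<\infty$.

This assumption is in force throughout. The Cressie–Read divergences have $f''(x)\propto x^{\alpha-2}$. They satisfy (A) for $\alpha\ge1$ and (B) for $\alpha<1$.

## 3. Robustness Transfer

Let $f^*(t)=\sup_{x>0}\{tx-f(x)\}$, and define
$$\kappa_f=\begin{cases}1/f(0)&\text{in case (A)},\\[4pt] \dfrac1b\exp\displaystyle\int_0^b\Big(\frac1t-\frac1{f^*(t)}\Big)dt&\text{in cases (T) and (B)}.\end{cases} \tag{2}$$
The following values are computed in Appendix D.

| Divergence | $f(x)$ | $b$ | $\kappa_f$ |
|---|---|---|---|
| TV | $(x-1)_+$ | $1$ | $1$ |
| KL | $x\log x-x+1$ | $\infty$ | $1$ |
| $\chi^2$ | $(x-1)^2$ | $\infty$ | $1$ |
| Squared Hellinger | $(\sqrt x-1)^2$ | $1$ | $e$ |
| Likelihood (reverse KL) | $x-1-\log x$ | $1$ | $e^{\gamma_0}\approx1.78$ |
| Reverse $\chi^2$ | $(x-1)^2/x$ | $1$ | $e/2$ |

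**Theorem 3.1 (Robustness Transfer).** For every MDP, initial distribution, policy $\pi$, level $R\in(0,1)$ and radius $\delta\ge0$,
$$J^{\rm rec}_{f,\delta}(\pi)\le J^{\rm avg}_{f,\delta}(\pi)\le\Big(1+\frac{\kappa_f\delta}{R}\Big)J_R(\pi).$$

Thus the single number $J_R(\pi)$ certifies the policy for all these divergences and all radii at once. For TV with $\delta=R$, the theorem says that choosing when to attack can at most double the cost caused by attacks at random times.

For KL, Pinsker's inequality followed by the TV case would give the factor $2$ only up to radius $2R^2$. The theorem gives it up to radius $R$.

A finite constant also exists beyond Assumption 2.1. Any $f$ with $f''(1)>0$ satisfies $f(x)\ge a(\sqrt x-1)^2$ for some $a>0$, so the bound holds with $e/a$ in place of $\kappa_f$.

### 3.1 Tightness

**Theorem 3.2.** Fix $\theta>0$. With suprema taken over MDPs, initial distributions, policies and $R\in(0,1)$,
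$$\sup\frac{J^{\rm avg}_{f,\theta R}(\pi)}{J_R(\pi)}=1+\kappa_f\theta .$$
For $J^{\rm rec}_{f,\theta R}$, the supremum equals $1+\kappa_f\theta$ in cases (T) and (A), and is at least $\kappa_f\theta$ in case (B).

Taking $\theta$ large shows that $\kappa_f$ is the smallest valid constant in Theorem 3.1 in every case, even for rectangular sets.

## 4. Near-Optimality of Contamination-Robust Policies

When $b<\infty$, a contamination set fits inside a divergence ball of comparable radius. Theorem 3.1 then becomes two-sided.

**Theorem 4.1 (Near-Optimality).** Let $b<\infty$, $R\in(0,1)$ and $\delta\ge\delta_f(R)\triangleq bR+f(1-R)$. Let $J$ be either $J^{\rm rec}_{f,\delta}$ or $J^{\rm avg}_{f,\delta}$. Then
$$J_R\le J\le(1+\kappa_f\delta/R)J_R.$$
Consequently, for any policy class $\Pi$, if $J_R(\hat\pi)\le\inf_\Pi J_R+\epsilon$, then
$$J(\hat\pi)\le\Big(1+\frac{\kappa_f\delta}R\Big)\Big(\inf_\Pi J+\epsilon\Big).$$
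At $\delta=\delta_f(R)$, the factor is $2$ for TV and $1+\kappa_fb+O(R)$ in case (B).

The policy $\hat\pi$ does not depend on $f$. Under direct parameterization with a fully supported $\rho$, the smoothed method of Wang & Zou (2022, Section 5) finds such a policy in $O(\epsilon^{-3})$ iterations. By (1), an ordinary MDP solver can also be used.

The next bound covers KL and $\chi^2$ as well.

**Corollary 4.2.** Let $V^*$ be the nominal optimal value function, $v=(1-\gamma)\rho^\top V^*$ and $H=\max V^*-\min V^*$. For $R\in(0,1)$, every $R$-optimal policy $\pi$ satisfies
$$(1-\gamma)J^{\rm avg}_{f,\delta}(\pi)\le(1+\kappa_f\delta/R)(v+RH).$$
If $R=\sqrt{\kappa_f\delta v/H}$ lies in $(0,1)$, the right side equals $\big(\sqrt v+\sqrt{\kappa_f\delta H}\big)^2$.

### 4.1 Tuning the Contamination Level

One might hope to improve Theorem 4.1 by trying every $R$ and keeping the best policy. In the worst case this gains nothing.

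**Theorem 4.3.** For every real $C<1+\kappa_fb$, there are a two-action MDP, an initial distribution and an arbitrarily small $\delta>0$ with the following property. Every policy $\pi$ that is optimal at all states of the nominal MDP, for some discount $\beta\in[0,1)$, satisfies
$$J^{\rm avg}_{f,\delta}(\pi)>C\inf_{\pi'}J^{\rm avg}_{f,\delta}(\pi').$$
The same holds for $J^{\rm rec}_{f,\delta}$ in cases (T) and (A), and in case (B) when $C<\kappa_fb$.

In cases (T) and (B), the approximation ratio of contamination training against an average budget is therefore exactly
$$1+\exp\int_0^b\Big(\frac1t-\frac1{f^*(t)}\Big)dt$$
as $\delta\to0$. In case (A) there is no finite ratio. Contamination training is then safe, by Theorem 3.1, but need not be near-optimal.

## 5. An Example

Three states suffice to prove Theorem 4.3 for TV. State $\bot$ is absorbing with cost $0$, and state $z$ is absorbing with cost $\delta$. The initial state $0$ has two actions.

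- *Leave* costs $1+\delta$ and moves to $z$.
- *Stay* costs $4\delta(1-\delta)$, moves to $\bot$ with probability $\delta$, and otherwise remains at $0$.

With $x=1-\beta$, always staying has nominal value
$$\frac{4\delta(1-\delta)}{x+\delta-x\delta}<\frac{4\delta}{x+\delta}\le1+\frac\delta x .$$
The last expression is the value of leaving, so every discount selects *stay*. Nature can then delete the transition to $\bot$, which gives $(1-\gamma)J\ge4\delta(1-\delta)$ for both objectives.

Under *leave*, each step costs at most $\delta$, plus $1$ at each visit to state $0$. Only nature can cause a return to $0$, so $(1-\gamma)J\le2\delta+1-\gamma$. The ratio of the two bounds tends to $2$ as $\gamma\to1$ and then $\delta\to0$.

## 6. Discussions

Contamination training protects against all the standard $f$-divergence models, at the rate given by (2). Since it amounts to shortening the horizon, our results also measure how much robustness discounting can provide.

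The multiplicative bounds use nonnegative costs and are most informative when the cost is small, as for failure probabilities. They have no analogue for rewards, because deleting one rare transition can remove all reward. One constant remains open: for rectangular sets in case (B), we only place the approximation ratio in $[\kappa_fb,\,1+\kappa_fb]$.

# Appendix

We write $\kappa=\kappa_f$. In cases (A) and (B), the conditions $f\ge0$ and $f(1)=0$ give $f'(1)=0$.

## A. Robustness Transfer

### A.1 A Change-of-Measure Inequality

**Lemma A.1.** There is an increasing concave $C^1$ function $\phi$ on $(0,1]$ such that $\phi(1)=0$, $\phi'(1)=1$, $w\phi'(w)$ is nondecreasing, and
$$\mathbb E_q\phi(Z)\le\phi(\mathbb E_pZ)+\kappa D_f(q\|p) \tag{3}$$
for all $p,q\in\Delta(\mathcal S)$ and all $Z:\mathcal S\to(0,1]$.

*Proof.* **Case (T).** Take $\phi(w)=w-1$.

**Case (A).** Take $\phi=\log$. The Donsker–Varadhan inequality gives $\mathbb E_q\log Z\le\log\mathbb E_pZ+\mathrm{KL}(q\|p)$. It therefore suffices to show that
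$$\psi(x)\triangleq f(x)-f(0)(x\log x-x+1)\ge0.$$
We have $f(0)=\int_0^1xf''(x)\,dx\in(0,\infty)$. Hence the nondecreasing function $x\psi''(x)=xf''(x)-f(0)$ vanishes at some $x_0\in(0,1)$. On $[x_0,\infty)$, the function $\psi$ is convex with $\psi(1)=\psi'(1)=0$, so it is nonnegative. On $[0,x_0]$, it is concave with $\psi(0)=0$ and $\psi(x_0)\ge0$, so it is nonnegative there too.

**Case (B).** Since $xf''(x)\ge f''(1)$ for $x\le1$, the derivative $f'$ maps $(0,\infty)$ onto $(-\infty,b)$. On this interval $F\triangleq f^*$ is $C^2$, with $F'=(f')^{-1}$, $F(0)=0$ and $F'(0)=1$. At $x=F'(t)$ we have $F''(t)/F'(t)=1/(xf''(x))$. Thus $F'$ is log-convex.

Define $G(0)=0$ and
$$G(t)=\exp\Big(-\int_t^b\frac{dy}{F(y)}\Big),\qquad 0<t<b .$$
Since $F(y)=y+O(y^2)$, the integral in (2) is finite, and $G(t)/t\to\kappa$ as $t\to0$. Also $G'=G/F$. Hence $G$ is a $C^1$ increasing bijection from $[0,b)$ to $[0,1)$, with $G'(0)=\kappa$. Define $\phi$ by
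$$\phi(1-G(t))=-\kappa t .$$
At $w=1-G(t)$ we have $\phi'(w)=\kappa/G'(t)>0$. In particular, $\phi(1)=0$ and $\phi'(1)=1$.

*Shape of $\phi$.* For $t>0$,
$$-(\log G')'(t)=\frac{F'(t)-1}{F(t)}=\frac{\int_0^t(F''/F')\,F'}{\int_0^tF'} .$$
The right side is positive. It is also nondecreasing, being a running weighted average of a nondecreasing function. So $G'$ is decreasing and log-concave. The first property makes $\phi$ concave. The second shows that
$$w\phi'(w)=\kappa\int_0^{b-t}\frac{G'(t+y)}{G'(t)}\,dy$$
is nonincreasing in $t$, and hence nondecreasing in $w$.

*A pointwise inequality.* We claim that for $0<t<b$ and $0\le y<b$,
$$F(t-y)\le\frac{G(t)-G(y)}{G'(t)}. \tag{4}$$
Equality holds at $y=0$. For $y>0$, put
$$\ell(y)=\log\frac{F(t)-F(t-y)}{G(y)},\qquad I(x,y)=\int_0^y\frac{F'(x+u)}{F'(x)}\,du .$$
Then
$$\ell'(y)=\frac1{I(t-y,y)}-\frac1{I(0,y)}.$$
Log-convexity of $F'$ makes $I$ nondecreasing in $x$. Thus $\ell'\le0$ for $y<t$ and $\ell'\ge0$ for $y>t$. It follows that $\ell(y)\ge\ell(t)=\log(F(t)/G(t))$, which rearranges to (4).

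*Proof of (3).* Write $Z=1-G(Y)$ with $Y:\mathcal S\to[0,b)$, and write $\mathbb E_pZ=1-G(t)$. If $t=0$, then (3) follows from $\phi\le0$. Otherwise, apply Fenchel's inequality where $p>0$, and use $t-Y<b$ where $p=0$. This gives
$$\mathbb E_q[t-Y]\le\mathbb E_pF(t-Y)+D_f(q\|p).$$
By (4), $\mathbb E_pF(t-Y)\le(G(t)-\mathbb E_pG(Y))/G'(t)=0$. Multiplying by $\kappa$ gives (3). ∎

### A.2 A One-Step Inequality

**Lemma A.2.** For each $R\in(0,1)$ there is a concave function $h$ on $(0,1]$ such that $h(w)-w$ is nondecreasing and, for all $p,q,Z$ as above,
$$\mathbb E_qh(Z)\le h\big((1-R)\mathbb E_pZ\big)+R+\kappa D_f(q\|p). \tag{5}$$

*Proof.* Let $k=-\phi(1-R)/R$. Concavity gives $k\ge\phi'(1)=1$. Set
$$h(w)=\min\{\phi(w)/k,\ w-1\}.$$
This function is concave. The two terms agree at $1-R$ and at $1$, so $h=\phi/k$ on $(0,1-R]$ and $h(w)=w-1$ on $[1-R,1]$. By concavity, every slope of $h$ is at least $1$.

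Since $w\phi'(w)$ is nondecreasing,
$$\phi(w)-\phi((1-R)w)=\int_{1-R}^1wy\,\phi'(wy)\,\frac{dy}y\le\int_{1-R}^1\phi'(y)\,dy=kR .$$
Take $w=\mathbb E_pZ$. By $h\le\phi/k$ and (3),
$$\mathbb E_qh(Z)\le\frac{\phi(w)+\kappa D_f(q\|p)}k\le\frac{\phi((1-R)w)}k+R+\kappa D_f(q\|p).$$
The first term on the right equals $h((1-R)w)$. ∎

### A.3 Proof of Theorem 3.1: Robustness Transfer

Adding $\epsilon$ to all costs adds $\epsilon/(1-\gamma)$ to every objective. By letting $\epsilon\to0$, we may assume $c>0$.

Take $U$ from (1), and put $u=\rho^\top U$ and $J=J_R(\pi)=u+r\max U$. Define
$$Z=\frac{u+rU}{J}\in(0,1]^{\mathcal S},\qquad z_0=\rho^\top Z=\frac{(1+r)u}J .$$
From $U=c_\pi+\beta P_\pi U$ and $(1-\gamma)(1+r)=1-\beta$, we obtain
$$Z=\frac rJc_\pi+(1-\gamma)z_0+\gamma(1-R)P_\pi Z .$$
The slope bound and concavity of $h$ then give, for every $s$,
$$h(Z(s))\ge\frac rJc_\pi(s)+(1-\gamma)h(z_0)+\gamma\sum_a\pi(a|s)\,h\big((1-R)\mathbb E_{p_s^a}Z\big).$$

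Fix a nature that respects the average budget, and let $\Phi_t=\mathbb E\,h(Z(S_t))$. This sequence is bounded because $\mathcal S$ is finite. Evaluate the last inequality at $S_t$, and apply (5) with $p=p_{S_t}^{A_t}$ and $q=q_t$. Taking expectations,
$$\Phi_t-\gamma\Phi_{t+1}\ge\frac rJ\,\mathbb E\,c(S_t,A_t)+(1-\gamma)h(z_0)-\gamma\big(R+\kappa\,\mathbb ED_t\big).$$
Multiply by $\gamma^t$ and sum over $t$:
$$\Phi_0\ge\frac rJ\,\mathbb E\sum_t\gamma^tc(S_t,A_t)+h(z_0)-\frac{\gamma(R+\kappa\delta)}{1-\gamma}.$$
Jensen's inequality gives $\Phi_0\le h(z_0)$. Since $r=\gamma R/(1-\gamma)$, the expected cost is at most $(1+\kappa\delta/R)J$. ∎

## B. Tightness

### B.1 An Extremal Markov Chain

**Lemma B.1.** For each $\kappa'\in(0,\kappa)$ there are a finite set $X$, a cost $c\ge0$, kernels $p$ and $q$ on $X$, and a stationary distribution $\nu$ of $q$ with the following properties.

1. Under $p$, the expected total undiscounted cost is at most $1$ from every state.
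2. Let $d(x)=D_f(q_x\|p_x)$, $\bar d=\nu^\top d$ and $\bar c=\nu^\top c$. Then $0<d<\infty$ on the support of $\nu$, and $\bar c>\kappa'\bar d$.

In case (B), $\nu$ has full support.

*Proof.* **Cases (T) and (A).** Let $X=\{0,\bot\}$, where $\bot$ is absorbing with cost $0$. State $0$ costs $\eta$. Under $p$ it moves to $\bot$ with probability $\eta$, and under $q$ it never moves. Take $\nu=\mathbf 1_0$. The divergence at state $0$ is
$$d_\eta\triangleq\eta f(0)+(1-\eta)f\Big(\frac1{1-\eta}\Big)=\frac\eta\kappa+O(\eta^2), \tag{6}$$
so a small $\eta$ suffices.

**Case (B).** Use $F$ and $G$ from Lemma A.1. Fix $0<t_0<T<b$ and $\eta\in(0,1)$. For large $n$, set
$$\tau=\frac{T-t_0}n,\qquad t_i=t_0+i\tau,\qquad a_i=\frac\tau{F(t_i)},\qquad a_i'=F'(t_i)\,a_i .$$
Let $X=\{0,\dots,n\}$. From $i<n$, the chain moves to $0$ with probability $a_i$ under $p$ and $a_i'$ under $q$. Otherwise it moves to $i+1$. State $n$ is absorbing under $p$. Under $q$, it moves to $0$ with probability $\eta$ and otherwise stays.

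The only nonzero cost is $c(0)=\prod_{i<n}(1-a_i)$. Under $p$, each visit to $0$ is the last one with probability $c(0)$. This proves property 1.

The kernel $q$ is irreducible, and $0<d<\infty$ everywhere. By the renewal-reward theorem, $\bar c/\bar d=c(0)/\mathcal D$, where $\mathcal D$ is the expected sum of $d$ over one return cycle of state $0$ under $q$.

As $n\to\infty$, we have $c(0)\to G(t_0)/G(T)$. A cycle reaches state $i$ with probability
$$\prod_{j<i}(1-a_j')=\frac{F(t_0)}{F(t_i)}+O(\tau),$$
uniformly in $i$. The identity $f(F'(t))=tF'(t)-F(t)$ gives
$$d(i)=\tau\,\frac{t_iF'(t_i)-F(t_i)}{F(t_i)}+O(\tau^2)\qquad(i<n).$$
A stay at state $n$ contributes $d(n)/\eta=b+f(1-\eta)/\eta$ in expectation, and this tends to $b$ as $\eta\to0$. Letting $n\to\infty$ and $\eta\to0$,
$$\mathcal D\to F(t_0)\Big(\int_{t_0}^T\frac{tF'-F}{F^2}\,dt+\frac b{F(T)}\Big)=t_0+\frac{F(t_0)}{F(T)}(b-T),$$
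because the integrand is $-(t/F)'$.

As $T\to b$, the limiting value of $\bar c/\bar d$ tends to $G(t_0)/t_0$. This tends to $\kappa$ as $t_0\to0$. ∎

### B.2 Proof of Theorem 3.2: Optimality of the Constant

Theorem 3.1 gives the upper bounds. Let $\delta=\theta R$. By (1), if $U\le1$ then
$$(1-\gamma)J_R\le1-\gamma+\gamma R. \tag{7}$$

**Average budget.** Add an absorbing state $y$ with cost $R$ to the chain of Lemma B.1. Since $1-\beta\ge R$, we have $U\le1$ everywhere.

For small $R$, let $\alpha=\delta/\bar d$ and $\rho=\alpha\nu+(1-\alpha)\mathbf 1_y$. Nature uses $q$ on $X$ and does not perturb $y$. Then $\rho$ is stationary, $\mathbb ED_t=\delta$, and
$$(1-\gamma)J^{\rm avg}_{f,\delta}\ge(1-\alpha)R+\kappa'\delta .$$
Divide by (7). Then let $\gamma\to1$, $R\to0$ and $\kappa'\to\kappa$, in that order.

**Rectangular sets, cases (T) and (A).** Start the two-state chain at $0$, and take $\delta=d_\eta$ and $R=\delta/\theta$. Nature can keep the chain at $0$ forever. By (1),
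$$\frac{J^{\rm rec}_{f,\delta}}{J_R}=1+\frac{\beta\eta}{1-\beta}.$$
By (6), this tends to $1+\kappa\theta$ as $\gamma\to1$ and then $\eta\to0$.

**Rectangular sets, case (B).** For $\delta\le\min d$, let $\lambda_x=\delta/d(x)$. Define a slowed chain by
$$\tilde p_x=(1-\lambda_x)\mathbf 1_x+\lambda_xp_x,\qquad\tilde q_x=(1-\lambda_x)\mathbf 1_x+\lambda_xq_x,\qquad\tilde c(x)=\lambda_xc(x). \tag{8}$$
The expected total nominal cost is unchanged, so (7) holds. Joint convexity gives $D_f(\tilde q_x\|\tilde p_x)\le\delta$.

The distribution $\tilde\nu(x)\propto\nu(x)/\lambda_x$ is stationary for $\tilde q$, and $\tilde\nu^\top\tilde c=\delta\bar c/\bar d>\kappa'\delta$. Take $\rho=\tilde\nu$, and let $\gamma\to1$ and $\kappa'\to\kappa$. ∎

## C. Near-Optimality

### C.1 Proof of Theorem 4.1: Two-Sided Comparison

Convexity gives $f(x+y)\le f(x)+by$ for $y\ge0$. Hence, for all $p$ and $q$,
$$D_f\big((1-R)p+Rq\,\big\|\,p\big)\le f(1-R)+bR\le\delta .$$
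Therefore $J_R\le J^{\rm rec}_{f,\delta}$, and Theorem 3.1 gives the remaining inequalities. Finally, $f(1-R)=0$ in case (T), and $f(1-R)=O(R^2)$ in case (B). ∎

### C.2 Proof of Corollary 4.2: Comparison With the Nominal Optimum

Let $\pi^*$ be nominally optimal. Then
$$\mathbf T_{\pi^*}(V^*+rH)\le V^*+\gamma RH+\gamma rH=V^*+rH .$$
Monotonicity gives $V_R^{\pi^*}\le V^*+rH$. Thus every $R$-optimal policy $\pi$ satisfies $(1-\gamma)J_R(\pi)\le v+RH$. Now apply Theorem 3.1. ∎

### C.3 Proof of Theorem 4.3: A Lower Bound for Every Discount

Section 5 proves case (T).

**Case (A).** Use the two-state chain, started at $0$, with $\delta=d_\eta$. Action *stay* follows $p$ and costs $\eta/2$. Action *leave* moves to $\bot$ and costs $1$.

Always staying has nominal value at most $1/2$, so every discount selects it. Its robust cost is $\eta/(2(1-\gamma))$. Since $b=\infty$, nature cannot alter a deterministic transition, so leaving has robust cost $1$. The ratio is unbounded as $\gamma\to1$.

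**Case (B), average budget.** Fix $\epsilon\in(0,1)$, $\kappa'\in(0,\kappa)$ and a chain from Lemma B.1. Take any $\delta\in(0,\epsilon\bar d\,]$. Put
$$g=\frac1{\kappa'b^2},\qquad K=\big(\sqrt g+\sqrt{\kappa'}\big)^2,\qquad\text{so that}\qquad\frac K{g+1/b}=1+\kappa'b .$$
Let $\Gamma=\{0,\epsilon,2\epsilon,\dots,L\}$, where $L\ge K\max\{1,1/\kappa'\}$.

The initial state $z$ is absorbing with cost $g\delta$. The MDP also contains a copy $X_m$ of $X$ for each $m\in\Gamma$, and a state $y_w$ for each $w\in\Gamma$. Outside $z$ there are two actions.

- *Leave* costs $1+g\delta$ and moves to $z$.
- *Stay* follows $p$ with cost $mc$ on $X_m$, and is a self-loop with cost $w\delta$ at $y_w$.

*A good policy.* If the agent always leaves, its cost at time $t$ is $g\delta$, plus $1$ if $S_t\ne z$. Every nominal transition then goes to $z$, so $\mathbb P(S_{t+1}\ne z)\le\mathbb ED_t/b$. Hence
$$(1-\gamma)\inf_{\pi'}J^{\rm avg}_{f,\delta}(\pi')\le\delta(g+1/b). \tag{9}$$

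*Discount-optimal policies.* Let $\pi$ be optimal for some $\beta\in[0,1)$, and put $\xi=(1-\beta)/\delta$. Leaving has nominal value $1+g/\xi$. Always staying has value at most $m$ on $X_m$, and value $w/\xi$ at $y_w$.

Choose the largest $m,w\in\Gamma$ with $m<1+g/\xi$ and $w<\xi+g$. Leaving is strictly suboptimal on $X_m\cup\{y_w\}$, so $\pi$ stays there. We claim that
$$w+\kappa'm\ge K-\epsilon(1+\kappa'). \tag{10}$$
This is immediate if $m=L$ or $w=L$. Otherwise each of $m$ and $w$ is within $\epsilon$ of its threshold, and (10) follows from $\xi+\kappa'g/\xi\ge2\sqrt{\kappa'g}$.

*The attack.* Let $\alpha=(1-\epsilon)\delta/\bar d\le\epsilon$, and let $\mu=\alpha\nu+(1-\alpha)\mathbf 1_{y_w}$, with $\nu$ placed on $X_m$. Nature uses $(\mathbf 1_z+\mu)/2$ at $z$, uses $q$ on $X_m$, and does not perturb $y_w$. Then $S_t$ has law $2^{-t}\mathbf 1_z+(1-2^{-t})\mu$.

The normalized discounted divergence is at most
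$$(1-\gamma)\big(2f(1/2)+b\big)+(1-\epsilon)\delta .$$
This is at most $\delta$ once $\gamma$ is close to $1$, independently of $\beta$. Since $(1-\gamma)\sum_t\gamma^t(1-2^{-t})\ge2\gamma-1$,
$$(1-\gamma)J^{\rm avg}_{f,\delta}(\pi)\ge(2\gamma-1)\big((1-\alpha)w\delta+\alpha m\bar c\big)\ge(2\gamma-1)(1-\epsilon)\,\delta\,(w+\kappa'm).$$
Combine this with (9) and (10). The resulting lower bound on the ratio does not depend on $\beta$. It tends to $1+\kappa b$ as $\gamma\to1$, $\epsilon\to0$ and $\kappa'\to\kappa$.

**Case (B), rectangular sets.** Start the slowed chain (8) from $\tilde\nu$. Action *stay* follows $\tilde p$ and costs $(1-\epsilon)\tilde c$. Action *leave* costs $1$ and moves to a new absorbing state with cost $0$.

Every discount selects *stay*, for which $(1-\gamma)J^{\rm rec}_{f,\delta}\ge(1-\epsilon)\kappa'\delta$. By the argument for (9), always leaving has $(1-\gamma)J^{\rm rec}_{f,\delta}\le1-\gamma+\delta/b$. The ratio of these bounds tends to $\kappa b$ as $\gamma\to1$, $\epsilon\to0$ and $\kappa'\to\kappa$. ∎

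## D. Constants

For KL and $\chi^2$, we have $f(0)=1$. The other divergences in Section 3 have $b=1$, so $\log\kappa_f$ is the integral in (2).

| Divergence | $f^*(t)$ on $(0,1)$ | $1/t-1/f^*(t)$ | $\log\kappa_f$ |
|---|---|---|---|
| TV | $t$ | $0$ | $0$ |
| Squared Hellinger | $t/(1-t)$ | $1$ | $1$ |
| Likelihood | $-\log(1-t)$ | $\frac1t+\frac1{\log(1-t)}$ | $\gamma_0$ |
| Reverse $\chi^2$ | $2-2\sqrt{1-t}$ | $\frac1{2(1+\sqrt{1-t})}$ | $1-\log2$ |

The likelihood row uses the classical formula $\gamma_0=\int_0^1\big(\frac1{1-y}+\frac1{\log y}\big)dy$.
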